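# Vertiport Planning with Real-Time Matching: Dispersion and a Cube-Root Law for Private and Shuttle Flights

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***Problem definition:*** Should an urban air operator build a few large vertiports or many small ones? We study this question when sites, pads, fleet, and real-time control are optimized together. Requests are Poisson at a large rate $\Lambda$, spatially balanced, and booked a bounded time ahead. Flight times are fixed within each market. ***Academic/practical relevance:*** A leading planning model fixes passenger–vertiport assignments in advance and recommends concentration. We analyze the controlled stochastic system, with hard pad limits and a fixed recharging time. ***Methodology:*** We combine a hierarchical matching algorithm with a lower bound that covers clairvoyant policies. ***Results:*** Consider private flights or pooled shuttles to fixed hubs, with city demand density bounded above and away from zero. Let a site cost $g$ times as much as a pad, with $1\le g\le\Lambda^{1/8}$. The optimal profit loss equals the value of a deterministic facility location problem plus $\Theta(\Lambda^{2/3}g^{-1/3})$. Optimal networks have $\Theta((\Lambda/g)^{2/3})$ sites and, on average, $O(g^{1/3})$ spare pads per site. The cube root is tight when $g$ and the cost of delay are large. For fixed $g$, preassigning passengers raises the loss from order $\Lambda^{2/3}$ to at least order $\Lambda^{3/4}$. For pooled trips with a density at both ends jointly, the loss has order $\Lambda^{4/5}$, and concentrated and dispersed networks both attain that order. ***Managerial implications:*** In large private and shuttle markets of this kind, static matching favors concentration and real-time matching favors dispersion.

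**Keywords:** urban aerial mobility • facility location • stochastic control • spatial matching

## 1. Introduction

An air taxi network must bring vertiports close to passengers while keeping an aircraft and a free pad available wherever they are needed. These goals conflict. Each new site shortens ground trips, but it also splits traffic into thinner and more variable streams.

Wang, Jacquillat, and Vaze (2022) pose this conflict as a choice between *dispersion* and *concentration*. They embed a queuing network in a location model, and their computations favor a few large vertiports. In that model, the share of each trip type sent to each vertiport pair is fixed in advance. Yet the operator controls these assignments and could change them as aircraft accumulate or run short. The best network for such an operator is left open.

We ask three questions about the joint design and control problem. How many vertiports should be built, and where? How much spare capacity does each need? Which operating features favor concentration?

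The first contribution is a matching algorithm (Section 5). On any well-spaced planar network with demand density bounded above and below, it keeps every site's cumulative traffic within $O(q)$ of its proportional share, on every sample path. Long-run mean access distance exceeds that of nearest-site matching by a factor of only $1+O(q^{-2})$. Neither bound grows with the number of sites.

The second contribution solves the design problem to second order for balanced private or shuttle demand with such densities (Theorem 1). Up to a relative error of $\Theta(g^{-2/3})$, the optimal loss is that of a classical location problem with no queues. The average number of spare pads per site is $O(g^{1/3})$ however busy the sites become. It is $\Theta(g^{1/3})$ when sites and delays are sufficiently costly.

The third contribution identifies what causes concentration (Section 7). Under a dimension condition on trips, pooling adds a loss whose order does not depend on the number of sites (Theorem 2). Static matching, however, is polynomially suboptimal for private and shuttle demand, even with clairvoyant repositioning. Its best networks send most demand through $O(\Lambda^{1/2}\log\Lambda)$ sites, whereas optimal networks use order $\Lambda^{2/3}$ (Theorem 3).

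## 2. Literature Review

One stream treats availability as a cost attached to each site. Eppen (1979) established the square-root benefit of centralizing inventory, and Shen et al. (2003) incorporated it into facility location. He et al. (2017) and Wang et al. (2022) use queuing approximations to design shared-vehicle networks. Kabra et al. (2020) measure the trade-off between access and availability empirically.

A second stream takes stations as given. It studies static policies (Banerjee et al. 2022, Elmachtoub and Shi 2026), fleet size (Benjaafar et al. 2022), and state-dependent control (Kanoria and Qian 2024). Fricker and Gast (2016) show, in a mean-field model, that a choice between two stations greatly improves availability.

The closest work concerns spatial matching. Besbes et al. (2022) find a spare fleet of order $\Lambda^{2/3}$ in ride-hailing, and Varma et al. (2023) add chargers in a deterministic model. Kanoria (2025) gives a hierarchical policy within a constant factor of the nearest-neighbor distance in the plane, and Kanoria (2026) settles the line. The exponent $2/3$ is therefore not new. Our problem has endogenous sites and hard capacities at both trip ends. Identifying the leading constant and the order of spare capacity requires a factor that tends to one, together with its exact rate.

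Several ingredients have precedents. Tilting probabilities on a dyadic tree follows Dwivedi et al. (2019), whose discrepancy bounds are polylogarithmic. The trade-off between a buffer $q$ and a control cost $q^{-2}$ appears for single queues in Berry and Gallager (2002) and Kim and Randhawa (2018). Our lower bound uses test functions in the manner of Ajtai et al. (1984), with time as an extra dimension as in Kanoria (2025). Section 7.1 uses space-filling curves (Platzman and Bartholdi 1989), dyadic matching (Dudley 1969), and an isolation argument similar to that of Mari et al. (2023).

## 3. Background and Assumptions

A trip consists of a ground leg, one nonstop flight, and another ground leg. The operator controls admission, vertiport choice, pooling, departure times, and repositioning. We assume the following.

- Demand is stationary and *balanced*: origins and destinations have the same distribution.
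- Ground distance and schedule displacement reduce revenue linearly.
- Trips are grouped into finitely many *markets*, such as pairs of zones. Fares, flight times, and flight costs depend only on the market, and passengers are pooled only within a market.
- An aircraft recharges on a pad for a fixed time after every landing.
- Off-hours storage takes place outside the network.

These assumptions differ from those of Wang et al. (2022). Their model has S-shaped market shares, unbalanced demand, site-dependent flight times, usage-based charging, and parking for the whole fleet. In exchange, we use no queuing approximation, enforce seat and pad limits exactly, and optimize over all control policies.

## 4. Vertiport Planning and Control Model

### 4.1. Customer Demand

The city is $[0,1]^2$ with Euclidean distance. A request $(o,d,t)$ has an origin, a destination, and a desired takeoff time, at which it is *due*. Requests form a Poisson process on $t\ge0$ with intensity $\Lambda\,\mu\otimes dt$. Both marginals of the probability measure $\mu$ equal $\nu$.

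Markets form a finite Borel partition of the pairs $(o,d)$. Each has a fare $r$, a flight time $\tau>0$, and a flight cost $\kappa$. Aircraft have $n$ seats, and $nr>\kappa>0$.

A density is *regular* if it is bounded above and away from zero on the city. Demand is *regular* in either of two cases.

**(R1) Private flights.** We have $n=1$, and $\nu$ has a regular density. The dependence between origin and destination is arbitrary.

**(R2) Pooled shuttles.** The number of seats is arbitrary. For finitely many hubs $h$,
$$\mu=\sum_h \frac{a_h}{2}\,(\nu_h\otimes\delta_h+\delta_h\otimes\nu_h),$$
where each $\nu_h$ has a regular density. Each hub and direction is one market.

In both cases, the absolutely continuous part of $\nu$ has a regular density, denoted by $f$.

### 4.2. Network and Operations

A *system* consists of $K$ sites $v_i$ (possibly coincident), pad counts $Q_i\ge1$, a finite fleet, and a policy. Let $V$ be the set of locations. Site $i$ holds at most $Q_i$ aircraft. Each aircraft must stay on a pad for a time $\theta\ge0$ after landing.

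A passenger flight carries at most $n$ requests from one market. It leaves a site $v$ at a time $T$ and lands at a site $w$ at $T+\tau$. Each passenger yields
$$r-|o-v|-|d-w|-\beta|T-t|,\qquad\beta>0.$$
A declined request yields nothing. An empty flight can join any two sites and last any time of at least $\tau_0>0$, which allows a stop at an outside depot. It costs $\kappa_0>0$ plus a constant times its duration. The fleet enters service on empty flights at time zero.

Flight costs include the use of the aircraft in flight, and of the aircraft and pad during recharging. A pad not being used for recharging is *spare*. Per unit time, a spare pad costs $1$, a charged idle aircraft costs $c^E\ge0$, and a site costs $g\ge1$.

### 4.3. Full Formulation

Without spatial frictions, profit would accrue at rate $\Lambda\int(r-\kappa/n)\,d\mu$. We minimize the shortfall from this rate. Let $\mathcal C(H)$ be the sum of:

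1. $|o-v|+|d-w|+\beta|T-t|$ for each served request with $\min(t,T)\le H$;
2. $r-\kappa/n$ for each declined request with $t\le H$;
3. $\kappa/n$ per empty seat on passenger flights, and the full cost of empty flights, for flights leaving by $H$;
4. the cost of idle aircraft during $[0,H]$.

Let $\mathcal S(H)$ be the total spare pad-time in $[0,H]$. The *loss* and the *spare capacity* are
$$L=gK+\limsup_{H\to\infty}\frac{\mathbb E[\mathcal C(H)+\mathcal S(H)]}{H},\qquad S=\limsup_{H\to\infty}\frac{\mathbb E\,\mathcal S(H)}{H}.$$

A policy has *notice* $\Delta$ if its actions up to time $t$ depend only on requests due by $t+\Delta$ and on independent randomization. These actions include the landing sites of passenger flights already airborne. All our policies have *bounded notice*, meaning that $\Delta$ is independent of $\Lambda$ and $g$. All our lower bounds allow *clairvoyant* policies, which know every future request.

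Let $L^*$ be the infimum of $L$, and call a system *optimal* if $L\le L^*+1$. The results hold whether the infimum is over clairvoyant policies or over policies with a sufficiently large fixed notice.

Write $m_V(x)=\min_{v\in V}|x-v|$. The deterministic benchmark is the facility location problem
$$U^*=\min_V U(V),\qquad U(V)=g|V|+2\Lambda\int m_V\,d\nu .$$
Its natural spacing and size are
$$s=(g/\Lambda)^{1/3},\qquad K_0=s^{-2}=(\Lambda/g)^{2/3},\qquad\text{so that }\Lambda s=gK_0 .$$

Throughout, $\Lambda$ is sufficiently large and $1\le g\le\Lambda^{1/8}$. Hence $K_0\ge\Lambda^{7/12}$. Positive constants $c$ and $C$ may change between lines and do not depend on $\Lambda$ or $g$. The symbol $\asymp$ denotes equality up to such constants.

Fix $c_0>0$ such that every declined request and every empty seat costs at least $c_0$. An empty flight counts as $n$ empty seats. Fix also a finite set $V_0$ with $m_{V_0}\le c_0/4$ everywhere.

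## 5. Hierarchical Matching Algorithm

### 5.1. General Principles

We balance takeoffs and landings separately. Suppose that each site receives the same share of both streams, up to an error $O(q)$. Its stock then moves only by $O(q)$ plus its share of the fluctuation in the number of airborne aircraft.

Achieving this requires diverting about a fraction $1/q$ of passengers. If they are chosen near catchment boundaries, each travels about $s/q$ farther. The cost per site is then of order $q+g/q^2$, which is smallest at $q\asymp g^{1/3}$. The difficulty is that imbalances arise at all spatial scales, and all must be corrected within this budget.

### 5.2. Balancing on a Tree

Consider a binary tree whose leaves carry probabilities $p_i$. Let $p_u$ be the total below node $u$, and let $N_u=p_u/p_{\min}$. Assume, for some $\alpha\in(0,1/2]$, that every child has at least a fraction $\alpha$ of its parent's weight and that $N_i\le1/\alpha$ at every leaf.

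Items descend from the root one at a time. Let $n_u$ count the items that have visited $u$. For an internal node with children $u0$ and $u1$, set $\pi_u=p_{u0}/p_u$ and $y_u=n_{u0}-\pi_un_u$. Given $q\ge1$, define
$$b_u=\frac{16}{\alpha}\,qN_u^{3/4},\qquad M_u=\frac{16}{\alpha}N_u^{1/2},\qquad \Phi_u(y)=-\log\big((b_u+M_u)^2-y^2\big).$$

- If $|y_u|<b_u$, the node is *free*. It sends an item to $u0$ with probability $\pi_u+a_u$, where $a_u=-5\Phi_u'(y_u)$. Set $\zeta_u=a_u^2$.
- Otherwise, the node is *blocked*. It sends the item to the child that moves $y_u$ toward zero. Set $\zeta_u=N_u^{-1/2}$.

Let $P_j(u)$ be the conditional probability that item $j$ visits $u$, given the earlier descents. Let $\zeta_{u,j}$ be the value of $\zeta_u$ just before item $j$.

**Lemma 1.** *At free nodes, $|a_u|\le\alpha/(2\sqrt{N_u})$. After any number $k$ of items, $|n_u-p_uk|\le CqN_u^{3/4}$ at every node. For $k\ge q/p_{\min}$ and every internal node,*
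$$\frac1k\sum_{j\le k}\mathbb E\,P_j(u)\le Cp_u,\qquad \frac1k\sum_{j\le k}\mathbb E\big[P_j(u)\zeta_{u,j}\big]\le \frac{Cp_u}{q^2N_u^{3/2}}.\tag{1}$$
*The constants depend only on $\alpha$.*

### 5.3. Passenger–Vertiport Matching

Call $V$ an *$s$-net* if its points are at least $cs$ apart and $m_V\le Cs$. Let trip ends be independent with a common law $\nu_0$ that has a regular density. Let $p_i$ be the $\nu_0$-measure of the Voronoi cell of site $i$, so $p_i\asymp s^2$.

Cut the city into dyadic square *tiles* of side $\asymp s$, large enough that each contains a site. Build a tree by halving the city in alternating directions down to the tiles. Then split the boundedly many sites in each tile arbitrarily. This tree satisfies the assumptions of Section 5.2 with a constant $\alpha$.

**Algorithm 1.** *Before trip end $j$, compute the law $P_j$ on the sites. Choose a coupling of $\nu_0$ and $P_j$ that minimizes expected distance. Observe the trip end, draw its site from the coupling's conditional law, and update the counts.*

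The conditional expected distance is the transport distance $W_1(\nu_0,P_j)$.

**Proposition 1.** *On an $s$-net, Algorithm 1 satisfies $|n_i-p_ik|\le Cq$ for all $i$ and $k$. The expected total distance of the first $k$ trip ends is at most*
$$k\int m_V\,d\nu_0+\frac{Cs}{q^2}\max(k,\,qs^{-2}).$$

### 5.4. From Balanced Counts to a Feasible Fleet

A *plan* turns a stationary request process on the whole time axis into flights of bounded duration. It uses bounded notice but ignores aircraft and pads. Let $X_i(t)$ be its landings minus its takeoffs at site $i$ during $(0,t]$. Let $R_i(t)$ be its landings there during $(t-\theta,t]$. Let $\Gamma$ be its expected cost of types 1–3 for the requests and flights of $[0,\Lambda]$, divided by $\Lambda$.

**Lemma 2.** *Let $B_i\ge1$ be integers and let $\rho_0,\rho_i\ge0$, with $\rho_0+\sum_i(\rho_i+B_i)=O(\Lambda)$. Suppose that, with probability at least $1-\Lambda^{-3}$, the number of flights airborne at time zero is within $\sum_iB_i$ of $\rho_0$ and*
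$$|X_i(t)|\le B_i,\qquad |R_i(t)-\rho_i|\le B_i\qquad\text{for all $i$ and all } t\in[0,\Lambda].\tag{2}$$
*Then a system on the same sites, with bounded notice and $Q_i=\lceil\rho_i\rceil+6B_i$, has*
$$L\le gK+\Gamma+C\sum_iB_i .$$

The proofs for this section are in Appendix EC.1.

## 6. Performance Guarantees

### 6.1. A Bound on All Policies

To bound arbitrary policies, we price aircraft by place and time. The prices may depend on the entire demand realization.

**Lemma 3.** *Let $\varphi(v,t)$ vanish for $t\notin[\tau_{\max},H]$, satisfy $|\varphi|\le c_0/4$, and be $b$-Lipschitz in $t$, with $b\le\beta/2$. On every sample path,*
$$\mathcal C(H)+nb\,\mathcal S(H)\ge\sum_{\substack{\text{served}\\ t\le H}}\Big(|o-v|+\varphi(v,t)+|d-w|-\varphi(w,t+\tau)\Big)+\sum_{\substack{\text{declined}\\ t\le H}}c_0 .$$

Setting prices against the realized local imbalances shows that the rate $q^{-2}$ cannot be improved.

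**Proposition 2.** *Let demand be regular and fix $A>0$. There are constants $c$ and $C$, independent of $\beta$, with the following property. If $L\le AgK_0$, $1\le q\le\Lambda^{1/8}$, and $Cg/q^3\le\beta$, then*
$$\liminf_{H\to\infty}\frac1H\,\mathbb E\Big[\mathcal C(H)+\frac{Cg}{q^3}\,\mathcal S(H)\Big]\ge2\Lambda\int m_{V\cup V_0}\,d\nu+\frac{cgK_0}{q^2}.$$

### 6.2. The Optimal Network

**Theorem 1.** *Let demand be regular, let $\Lambda$ be sufficiently large, and let $1\le g\le\Lambda^{1/8}$.*

*(a) We have $U^*\asymp gK_0$ and*
$$U^*+c\,g^{1/3}K_0\;\le\;L^*\;\le\;U^*+C\,g^{1/3}K_0 .$$
*The lower bound holds for clairvoyant policies. The upper bound is attained with bounded notice.*

*(b) Every optimal system satisfies*
$$K\asymp(\Lambda/g)^{2/3},\qquad U(V\cup V_0)\le(1+Cg^{-2/3})\,U^*,\qquad S/K\le Cg^{1/3}.$$

*(c) There is a constant $\beta_0$ such that, if $\beta\ge\beta_0$ and $g\ge g_0(\beta)$, every optimal system has $S/K\asymp g^{1/3}$.*

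The proofs are in Appendix EC.2.

The leading term is explicit. By the theorems of Zador and Fejes Tóth (Graf and Luschgy 2000, Sections 6 and 8),
$$\min_{|V|\le K}\int m_V\,d\nu\sim c_6K^{-1/2}\Big(\int f^{2/3}\Big)^{3/2},$$
where $c_6\approx0.377$ is the mean distance to the center of a regular hexagon of unit area. Minimizing over $K$ gives $U^*\sim3g^{1/3}(c_6\Lambda)^{2/3}\int f^{2/3}$. The minimizing $K$ is asymptotically unique. Thus, if $g\to\infty$ as well, part (b) yields
$$K\sim(c_6\Lambda/g)^{2/3}\int f^{2/3}.$$

## 7. Managerial Insights on Concentration and Dispersion

In this section, $g$ is fixed and constants may depend on it. The proofs are in Appendix EC.3.

### 7.1. Role of Passenger Pooling

Say that demand has *trip dimension* $D\in[2,4]$ if two conditions hold for all $\varepsilon\in(0,1]$. First, the support of $\mu$ is covered by $O(\varepsilon^{-D})$ balls of radius $\varepsilon$. Second, $\mu$ dominates a fixed nonzero measure that gives mass $O(\varepsilon^D)$ to every such ball. Shuttle demand has $D=2$. Demand with a joint density in $(o,d)$ has $D=4$.

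**Theorem 2.** *Let demand be balanced, and let $\nu$ have a nonzero absolutely continuous part. If $n\ge2$, assume trip dimension $D$. Uniformly for $1\le K\le\Lambda$, the best loss with $K$ sites satisfies*
$$L^*(K)\asymp K+\frac{\Lambda}{\sqrt K}+\mathbf 1\{n\ge2\}\,\Lambda^{D/(D+1)}.$$
*The upper bound is attained with bounded notice and $S=O(K+\Lambda^{7/12})$. Consequently:*

*(a) If $n=1$ or $D=2$, every optimal system has $K\asymp\Lambda^{2/3}$ and $S/K=O(1)$.*

*(b) If $n\ge2$ and $D>2$, the optimal order of loss is attainable exactly when $K$ lies between the orders $\Lambda^{2/(D+1)}$ and $\Lambda^{D/(D+1)}$. In particular, it is attainable with $K\asymp\Lambda^{2/3}$ and $S/K=O(1)$.*

The pooling term depends on how similar trips are to one another, and it does not involve $K$. When $D=4$, a network with order $\Lambda^{2/5}$ sites is already within a constant factor of optimal. Pooling can therefore make concentration affordable, but it gives concentration no advantage in order of magnitude.

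### 7.2. Benefits of Real-Time Matching

A policy uses *static matching* if each request is assigned a site pair by a fixed rule that depends on $(o,d)$, possibly with independent randomization. The request is then flown on that pair or declined. The matching variables of Wang et al. (2022) have this form. Admission, timing, pooling, and repositioning remain unrestricted.

**Theorem 3.** *Let demand be regular. The best loss under static matching satisfies*
$$c\Lambda^{3/4}\le L^*_{\rm static}\le C\Lambda^{3/4}\sqrt{\log\Lambda}.$$
*The lower bound holds even if all other decisions are clairvoyant. Every optimal static system assigns at least 90% of demand to $O(\Lambda^{1/2}\log\Lambda)$ departure sites.*

Under static matching, each site must absorb its own fluctuations, at a cost proportional to the square root of its traffic. This rewards consolidation. Under real-time matching, neighboring sites exchange passengers who are nearly indifferent between them. For regular demand, the matching policy thus changes the exponent of both the loss and the network size.

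## 8. Conclusion

For balanced private and shuttle demand with regular densities, joint vertiport design and control reduces to deterministic facility location, with an error whose order we determine. Optimal networks are dispersed, and their average spare capacity per site does not grow with demand. Restricting the same model to static matching produces concentration.

The results are asymptotic, and the second-order constants are not calibrated to any city. They do not contradict the computations of Wang et al. (2022), whose model differs as described in Section 3. For pooled demand with $D>2$, we identify the order-optimal network sizes but not the exact optimizer. Unbalanced demand and site-dependent flight times also remain open.

## Appendix

### EC.1. Proofs for Section 5

#### EC.1.1. Proof of Lemma 1

Fix an internal node, drop its index, and let $\bar b=b+M$. At a free node, $|\Phi'(y)|\le1/(\bar b-|y|)\le1/M$. This gives the bound on $a$ and shows that the step probabilities are valid. Each visit changes $y$ by $1-\pi$ or $-\pi$, and blocked steps point toward zero. Hence $|y|\le b+1$.

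For a child $u'$ of $u$, we have $n_{u'}/p_{u'}-n_u/p_u=\pm y_u/p_{u'}$. Summing along the path from the root to any node $u'$ gives
$$|n_{u'}-p_{u'}k|\le CqN_{u'}\sum_{u\text{ above }u'}N_u^{-1/4}\le CqN_{u'}^{3/4},$$
because $N_u$ grows by a factor of at least $1/(1-\alpha)$ at each step up. For $k\ge q/p_{\min}$, this implies $n_u\le Cp_uk$. The first bound in (1) follows.

For the second, let $\delta=\bar b-|y|\ge M-1\ge31$. Since $\Phi''(y)=(\bar b-y)^{-2}+(\bar b+y)^{-2}$, the Taylor remainder of $\Phi$ over one step is at most $(\delta-1)^{-2}\le2\delta^{-2}$.

At a free node, $|\Phi'|\ge1/\delta-1/\bar b$, so the remainder is at most $4\Phi'^2+4/b^2$. The mean step is $a=-5\Phi'$. The expected change in $\Phi$ at a visit is therefore at most $-a^2/25+4/b^2$.

At a blocked node, $b\ge M$ gives $|\Phi'|=2|y|/(\delta(\bar b+|y|))\ge2/(3M)$. The step has length at least $\alpha$. Thus $\Phi$ changes by at most
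$$-\frac{2\alpha}{3M}+\frac{2}{(M-1)^2}\le-\frac{\alpha}{3M}.$$

In both cases, the expected change at a visit is at most $-c\zeta+4/b^2$. Because $\Phi$ starts at its minimum, summation gives $c\sum_{j\le k}\mathbb E[P_j(u)\zeta_{u,j}]\le4\,\mathbb E n_u/b^2$. This proves (1). ∎

#### EC.1.2. Proof of Proposition 1

The count bound follows from Lemma 1. Fix a state of the tree, write $P=P_j$ and $m=m_V$, and let $v(x)$ be a nearest site to $x$. We show that
$$W_1(\nu_0,P)\le\int m\,d\nu_0+Cs\sum_uN_u^{5/4}P(u)\zeta_u .\tag{3}$$

For $k\ge q/p_{\min}$, (1) bounds the expected average of the last term over $k$ items by
$$\frac{Cs}{q^2}\sum_up_uN_u^{-1/4}=\frac{Cs}{q^2}\sum_ip_i\sum_{u\text{ above }i}N_u^{-1/4}\le\frac{Cs}{q^2}.$$
Excess distances are nonnegative, so this also covers smaller $k$. It remains to prove (3).

Let $\mathcal T(u)$ be the set of tiles containing sites below $u$. It forms a rectangle of aspect ratio at most two, with $\asymp N_u$ tiles and diameter at most $Cs\sqrt{N_u}$. Also, $p_u\asymp s^2N_u$.

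*Step 1: Blocked nodes.* Set $\tilde a_u=a_u$ if $u$ is free and $P(u)>0$, and $\tilde a_u=0$ otherwise. Let $\tilde P$ be the law of the descent with probabilities $\pi_u+\tilde a_u$. The two descents can be coupled to agree until they reach a blocked node. Therefore
$$W_1(\tilde P,P)\le Cs\sum_{u\text{ blocked}}P(u)\sqrt{N_u}=Cs\sum_{u\text{ blocked}}N_uP(u)\zeta_u .\tag{4}$$

The ratio $\tilde P(u)/p_u$ is at most the product of $1+1/(2\sqrt{N_{u'}})$ over the ancestors $u'$ of $u$, which is bounded. If $P(u)>0$, every blocked ancestor sends items toward $u$ with probability one, so $\tilde P(u)\le P(u)$. Hence, at all internal nodes,
$$\tilde P(u)^2\tilde a_u^2\le Cp_uP(u)\zeta_u .\tag{5}$$

*Step 2: Duality.* By Kantorovich–Rubinstein duality, some 1-Lipschitz function $\psi$ satisfies $W_1(\nu_0,\tilde P)=\int\psi\,d\tilde P-\int\psi\,d\nu_0$. Define
$$\xi(x)=m(x)+\psi(x)-\psi(v(x))\ge0 .$$
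Since $v(\cdot)$ maps $\nu_0$ to $p$,
$$W_1(\nu_0,\tilde P)-\int m\,d\nu_0=\int\psi\,d(\tilde P-p)-\int\xi\,d\nu_0 .\tag{6}$$
For a tile $z$, let $\omega_z$ be the oscillation of $\psi$ over the sites in $z$ and its adjacent tiles. Then $\omega_z\le Cs$.

*Step 3: The last term of (6).* We claim that
$$\int\xi\,d\nu_0\ge cs\sum_z\omega_z^2 .\tag{7}$$

Take sites $v,v'$ in or adjacent to $z$ with $\psi(v')-\psi(v)=\omega_z>0$. The interiors of their Voronoi cells contain disks of a common radius $\varrho\asymp s$ that lie in the city. The convex hull of these disks meets a bounded number of Voronoi cells. Thus some interval $(h,h+\delta)\subset[\psi(v),\psi(v')]$, with $c\omega_z\le\delta\le\varrho$, contains no value of $\psi(v(x))$ on the hull. Call a point of the hull *low* if $\psi(v(x))\le h$, and *high* otherwise.

Consider the lines parallel to the line of centers and within $\varrho/2$ of it, directed from the first disk to the second. Within the hull, each begins with a low segment of length at least $\varrho$ and later reaches a high point. Let $x^*$ be the infimum of its high points.

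The function $m+\psi$ is 2-Lipschitz and is at least $h+\delta$ at every high point, hence also at $x^*$. On the segment of length $\delta/4$ before $x^*$, all points are low and $m+\psi\ge h+\delta/2$. So $\xi\ge\delta/2$ there. Integrating over the lines shows that the Lebesgue integral of $\xi$ over the hull is at least $\varrho\delta^2/8$. Each hull lies within $Cs$ of its tile, so the hulls have bounded overlap. This proves (7).

*Step 4: The other term of (6).* Let $\bar\psi_u$ be the $p$-weighted mean of $\psi$ below $u$. Summing the expected increments of $\bar\psi$ along a descent gives
$$\int\psi\,d(\tilde P-p)=\sum_u\tilde P(u)\,\tilde a_u\,(\bar\psi_{u0}-\bar\psi_{u1}).\tag{8}$$

Draw one site below each child of $u$, with probabilities proportional to $p$. Join their tiles by a path along one row and then one column of $\mathcal T(u)$. A given tile lies on this path with probability at most $CN_u^{-1/2}$. Hence
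$$|\bar\psi_{u0}-\bar\psi_{u1}|\le CN_u^{-1/2}\sum_{z\in\mathcal T(u)}\omega_z .$$
It follows that (8) is at most $Cs^2\sum_z\omega_zJ_z$, where
$$J_z=\sum_{u:\,z\in\mathcal T(u)}\sqrt{N_u}\,|\tilde a_u|\,\tilde P(u)/p_u .$$

The nodes in this sum form a path from the root together with boundedly many others. Their values $N_u^{-1/4}$ therefore have a bounded sum. Cauchy–Schwarz, (5), and $s^2|\mathcal T(u)|\asymp p_u$ give
$$s^2\sum_zJ_z^2\le C\sum_uN_u^{5/4}P(u)\zeta_u .$$
By (7), the right side of (6) is at most
$$\sum_z\big(Cs^2\omega_zJ_z-cs\,\omega_z^2\big)\le Cs^3\sum_zJ_z^2 .$$
Together with (4) and the triangle inequality, this proves (3). ∎

#### EC.1.3. Proof of Lemma 2

Operate in cycles of length $\Lambda$, separated by pauses of sufficiently large constant length during which requests are declined. In each cycle, apply the plan to the real requests of that cycle and to independent simulated requests outside it.

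Use $\lceil\rho_0\rceil+\sum_i(\lceil\rho_i\rceil+3B_i)$ aircraft. Start a cycle with a working stock of $\lceil\rho_i\rceil+2B_i$ charged aircraft at site $i$. Represent each planned flight airborne at time zero by an empty flight that lands as planned. At most $3\sum_iB_i$ aircraft remain. Park them, at most $3B_i$ at site $i$.

While (2) holds, the working stock at site $i$ is at most $\lceil\rho_i\rceil+3B_i$, so the pads suffice. It is also at least $\rho_i+B_i\ge R_i(t)$. First-in, first-out dispatch therefore never uses an aircraft that is still recharging. After time $\theta$, site $i$ has at most $8B_i$ spare pads, which also bounds its idle aircraft.

Let $t^*$ be the first time at which an assumed bound fails, or $\Lambda$ if none does. Follow the plan before $t^*$, but decline every request that would not land before $t^*$. Flights that would land at or after $t^*$ leave empty if their takeoff precedes $t^*$. Bounded notice suffices because planned flights have bounded duration. After $t^*$, each aircraft leaves empty once charged. All these empty flights end where and when the next cycle needs them.

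The fleet and the number of pads are $O(\Lambda)$. The pause and the two ends of a cycle thus cost $O(\Lambda)$ in expectation. A failure adds at most a constant per request, and a constant per aircraft and pad per unit time. By Cauchy–Schwarz, its expected cost is $O(\Lambda^2\Lambda^{-3/2})$ per cycle. Dividing by the cycle length proves the lemma, and also gives $S\le C\sum_iB_i$. ∎

### EC.2. Proofs for Section 6

We use one moment estimate twice. Let $Z$ be the difference of two independent, identically distributed sums over Poisson points, with summands bounded by $a$. Then $\mathbb EZ^4\le3(\mathbb EZ^2)^2+a^2\mathbb EZ^2$. If $\mathbb EZ^2\ge ca^2$, Hölder's inequality gives
$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\ge c'(\mathbb EZ^2)^{1/2}.\tag{9}$$

#### EC.2.1. Proof of Lemma 3

Let $F_i(t)$ be the number of unoccupied pads at site $i$. It rises by one at each takeoff and falls by one at each landing. Unoccupied pads are spare, so integration by parts gives
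$$\sum_{\text{takeoffs}}\varphi-\sum_{\text{landings}}\varphi=-\sum_i\int F_i(t)\,\partial_t\varphi(v_i,t)\,dt\le b\,\mathcal S(H).$$

Multiply by $n$ and distribute the left side among seats. Only flights leaving by $H$ contribute. An empty seat contributes at least $-c_0$. The seat of a served request contributes
$$\varphi(v,T)-\varphi(w,T+\tau)\ge\varphi(v,t)-\varphi(w,t+\tau)-\beta|T-t| .$$
Apply this to all served requests with $\min(t,T)\le H$, and add $\mathcal C(H)$. The delay costs and empty-seat costs cover the corresponding negative terms. Requests with $t>H$ leave only nonnegative terms, which we discard. ∎

Write $V'=V\cup V_0$ and $m=m_{V'}$. Each minimum below is at most $c_0/2$, so Lemma 3 implies
$$\mathcal C(H)+nb\,\mathcal S(H)\ge\sum_{t\le H}\Big(\min_{v\in V'}\big[|o-v|+\varphi(v,t)\big]+\min_{w\in V'}\big[|d-w|-\varphi(w,t+\tau)\big]\Big).\tag{10}$$
This sum includes declined requests and does not depend on the policy. Taking $\varphi=0$ gives
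$$U(V')+S\le L+g|V_0| .\tag{11}$$

#### EC.2.2. Proof of Proposition 2

*Step 1: Good tiles.* By (11), $|V'|\le CK_0$ and $\int m\,d\nu\le Cs$. Tile the city by squares of side $\ell\in[A's,2A's]$. Call a tile *good* if $m\le\ell/100$ throughout it, it contains at most $A''$ points of $V'$, and it contains no hub.

A tile violating the first condition contributes at least $c\ell^3$ to $\int m\,d\nu$. Choose the constant $A'$ large, and then $A''$ large. At least half the tiles are then good. Identify each good tile with its center $z$, and put
$$\psi_z(x)=(\ell/10-|x-z|)^+ .$$

*Step 2: Response to small prices.* Let $v(x)$ be a nearest point of $V'$ to $x$. Let $\phi=\sum_z\gamma_z\psi_z$, with $|\gamma_z|\le\gamma\le1/2$. We claim that
$$\min_{v\in V'}\big[|x-v|+\phi(v)\big]\ge m(x)+\phi(v(x))-e(x),\qquad\int e\,d\nu\le C\gamma^2s,\tag{12}$$
where $e\ge0$ depends on $\gamma$ but not on the $\gamma_z$.

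Suppose first that $x$ is farther than $\ell/5$ from every good center. Let $v$ be a site with $\psi_z(v)>0$ for some $z$. The point at distance $\ell/10$ from $v$ toward $x$ lies in tile $z$, and so is within $\ell/100$ of a site. Hence $|x-v|\ge m(x)+0.09\ell$. Since $|\phi|\le0.05\ell$, we have $\phi(v(x))=0$, and the inequality holds with $e(x)=0$.

Suppose next that $|x-z|\le\ell/5$. Then $v(x)$ lies in tile $z$. Sites outside the tile are at distance at least $0.3\ell$ from $x$ and cannot attain the minimum. A site $v\ne v(x)$ in the tile improves on $v(x)$ by at most
$$\gamma|v-v(x)|-\big(|x-v|-m(x)\big)\le2\gamma\ell .$$
If the left side is positive, the distance from $x$ to the bisector of $v$ and $v(x)$ is
$$\frac{|x-v|^2-m(x)^2}{2|v-v(x)|}\le\gamma\ell .$$
Set $e=2\gamma\ell$ at the points of the tile within $\gamma\ell$ of a bisector of two of its sites, and $e=0$ elsewhere. The tile has boundedly many bisectors, so it contributes at most $C\gamma^2\ell^3$ to $\int e\,d\nu$. This proves (12).

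*Step 3: Choice of prices.* Divide $[\tau_{\max},H]$ into windows of length $\sigma=q^2/(\Lambda s^2)=q^2s/g$, discarding any remainder. For large $\Lambda$, $\sigma$ is shorter than every flight time. Let $\eta_k$ be the tent function of height one on window $k$. Define
$$Z_{zk}=\sum_{\text{requests}}\psi_z(v(o))\,\eta_k(t)-\sum_{\text{requests}}\psi_z(v(d))\,\eta_k(t+\tau).$$

The two sums involve disjoint ranges of $t$, so they are independent. They have the same law because demand is balanced. If $|x-z|\le\ell/100$, then $\psi_z(v(x))\ge0.07\ell$. Thus $\mathbb EZ_{zk}^2\ge c\Lambda\sigma\ell^4\ge cq^2s^2$, and (9) gives $\mathbb E|Z_{zk}|\ge cqs$.

Take
$$\varphi(x,t)=\gamma\sum_{z,k}\operatorname{sign}(Z_{zk})\,\psi_z(x)\,\eta_k(t).$$
It satisfies $|\varphi|\le c_0/4$ for large $\Lambda$, and its Lipschitz constant in time is $b\le C\gamma g/q^2$. Apply (12) to both minima in (10) and take expectations. As $H\to\infty$, the right side of (10) per unit time exceeds $2\Lambda\int m\,d\nu$ by at least
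$$\frac{cK_0\,\gamma qs}{\sigma}-C\Lambda\gamma^2s=gK_0\Big(\frac{c\gamma}{q}-C\gamma^2\Big).$$
Choose $\gamma=c'/q$ with $c'$ small. The gain is then at least $cgK_0/q^2$, and $b=O(g/q^3)$. The hypothesis on $\beta$ ensures $b\le\beta/2$, as (10) requires. No constant above depends on $\beta$. ∎

#### EC.2.3. Proof of Theorem 1

*Sites.* For any $V$, the set within distance $\varrho$ of $V$ has area at most $\pi\varrho^2|V|$. Hence
$$\int m_V\,d\nu\ge c|V|^{-1/2}.\tag{13}$$
Together with a square grid, this shows that $U^*\asymp gK_0$.

Let $V^*$ minimize $g|V|+2\Lambda\int m_Vf$. The minimum is at most $U^*$. Adding a site at a point where $m_{V^*}=\varrho$ saves at least $c\Lambda\varrho^3$ in access costs, so $m_{V^*}\le Cs$. Deleting one of two sites at distance $\varrho$ then adds at most $C\Lambda s^2\varrho$, so $\varrho\ge cs$. Thus $V^*$ is an $s$-net. We use $V^*$ together with the hubs, and set $q=g^{1/3}$.

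By Poisson tail bounds and a union bound over a time grid, the following event has probability at least $1-\Lambda^{-3}$. In each market, the number of requests in every interval of length at most $C$ within $[-C,\Lambda+C]$ is within $\Lambda^{7/12}$ of its mean. We verify the conditions of Lemma 2 on this event. All copies of Algorithm 1 start at time $-\lceil\tau_{\max}+\theta\rceil$.

*Plan for (R1).* Fly every request when it is due. Run one copy of Algorithm 1 on origins in order of takeoff, and another on destinations in order of landing. The points $(o,t)$ and the points $(d,t+\tau)$ each form a Poisson process of intensity $\Lambda\nu\otimes dt$. Proposition 1 therefore applies to each stream. Independence between the streams is not needed.

The number of airborne flights, and the total number of landings in $(t-\theta,t]$, stay within $C\Lambda^{7/12}$ of constants. Proposition 1 gives (2) with $\rho_i=p_i\theta\Lambda$ and
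$$B_i=O(q+p_i\Lambda^{7/12})=O(q).$$
It also gives $\Gamma\le2\Lambda\int m_{V^*}f+C\Lambda s/q^2$.

*Plan for (R2).* In a market of rate $\lambda$, accept the first $\lfloor\lambda-\Lambda^{7/12}\rfloor$ requests of each unit interval. The declined requests cost $O(\Lambda^{7/12})$ per unit time. Assign city ends by a separate copy of Algorithm 1 for each market. For each market and city site, dispatch a flight whenever $n$ assigned passengers are due. At most $n-1$ passengers wait for each such pair, so delay costs at most $C\beta K_0$ per unit time.

On the event above, every quota is filled. The accepted count in any interval is then within $C\Lambda^{7/12}$ of the quota times the interval's length. Opposite markets have equal quotas and equal weights $p_i$. For each market and city site, the number of flights in an interval is within one of the number of passengers due divided by $n$.

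Hence (2) holds, for suitable $\rho_i$, with $B_i=O(q)$ at city sites and $B_i=O(K_0)$ at hubs. The airborne count is within $O(K_0)$ of a constant. Access costs are bounded as in (R1).

*Upper bound.* In both cases, Lemma 2 yields
$$L^*\le U^*+C\Big(g+\frac{gK_0}{q^2}+qK_0+\beta K_0\Big)\le U^*+C(g^{1/3}+\beta)K_0,\tag{14}$$
with $C$ independent of $\beta$.

*Part (b).* Combine (11) with (14) and $U(V')\ge U^*$. This bounds both $S$ and $U(V')-U^*$ by $Cg^{1/3}K_0$. Then (13) gives $K\ge cK_0$, while $gK\le L$ gives $K\le CK_0$.

*Lower bound in (a).* Apply Proposition 2 to an optimal system with $q=ag^{1/3}$. Choose the constant $a\ge1$ so that $Ca^{-3}\le\min(1,\beta)$. Then
$$L\ge U^*-g|V_0|+ca^{-2}g^{1/3}K_0 .$$
The claim follows because $g=o(K_0)$.

*Part (c).* For $g\ge\beta^3$, (14) shows that optimal systems satisfy $L+g|V_0|\le U^*+A_1g^{1/3}K_0$, with $A_1$ independent of $\beta$. Proposition 2 with $q=ag^{1/3}$ then gives
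$$Ca^{-3}S\ge(ca^{-2}-A_1)\,g^{1/3}K_0,$$
provided that $g\ge a^{-3}$ and $\beta\ge Ca^{-3}$. Here $c$ and $C$ do not depend on $\beta$. Choose $a$ so that $ca^{-2}=2A_1$. Set $\beta_0=Ca^{-3}$ and $g_0=\max(\beta^3,a^{-3})$. ∎

### EC.3. Proofs for Section 7

#### EC.3.1. Proof of Theorem 2

*Sites.* We may assume that $K$ is a power of two, because unused sites cost $O(1)$ each. The Hilbert curve $F$ maps $[0,1]$ onto the city and satisfies $|F(x)-F(y)|\le C|x-y|^{1/2}$. Lift $\nu$ to $[0,1]$ by the smallest-preimage map, and let $G$ be the quantile function of the lifted measure. Then $\chi=F\circ G$ maps Lebesgue measure to $\nu$.

Place the sites at the $\chi$-images of the midpoints of $K$ equal intervals. Use the tree of dyadic intervals $I_u$, with $p_i=1/K$ and $q=1$. Let $\delta_u=\operatorname{diam}\chi(I_u)$. Since $G$ is monotone, $\sum\delta_u^2\le C$ on each level. On the level where $N_u=N$, Cauchy–Schwarz gives
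$$\sum p_u\delta_u\le C\sqrt{N/K}.$$
In particular, $W_1(\nu,p)\le C/\sqrt K$.

Run Algorithm 1 on this tree with $\nu_0=\nu$. At a blocked node, let $a_u=\pm1/2$ denote the actual tilt. Identity (8), applied to the actual tilts, gives
$$W_1(p,P_j)\le\sum_uP_j(u)|a_u|\delta_u .$$
By (1) and Cauchy–Schwarz, the expected average of $P_j(u)|a_u|$ over $k\ge K$ items is at most $Cp_u(N_u^{-3/4}+N_u^{-1})$. Summing over levels bounds the mean access distance by
$$CK^{-1/2}\Big(1+\sum_{N=2,4,\dots}N^{-1/4}\Big)\le CK^{-1/2}.$$

*Flights.* Give each request an independent uniform label in $\{1,\dots,n\}$, and call those with label 1 *leaders*. Leaders form a Poisson process with trip law $\mu$. Fly them as in the plan for (R1), using the present tree. The conditions of Lemma 2 hold with $B_i=O(1+\Lambda^{7/12}/K)$.

*Pooling.* Fix a market, a unit time interval, and a label other than 1. Regard its requests and the corresponding leaders as points of $\mathbb R^5$. Match as many pairs as possible within dyadic cubes of side $\varrho\asymp\Lambda^{-1/(D+1)}$. Repeat with the unmatched points in successively larger cubes.

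At side $\varepsilon$, at most $C\varepsilon^{-(D+1)}$ cubes meet the support. The two counts in each cube are independent Poisson variables with equal means. By Cauchy–Schwarz, at most $C(\Lambda\varepsilon^{-(D+1)})^{1/2}$ points remain unmatched in expectation. The expected total distance within pairs is therefore at most
$$C\Lambda\varrho+C\sqrt\Lambda\sum_{\text{dyadic }\varepsilon\ge\varrho}\varepsilon^{(1-D)/2}\le C\Lambda^{D/(D+1)}.$$

Each matched request joins its leader's flight. Its cost is at most the leader's access cost plus a constant times their distance. The $O(\sqrt\Lambda)$ points left at the end become declined requests or empty seats. Lemma 2 now gives the upper bound, since $\Lambda^{7/12}\le K+\Lambda/\sqrt K$.

*Lower bound.* Clearly $L\ge K$. The measure $\nu$ dominates a nonzero measure with bounded density. A constant fraction of origins thus lie at distance at least $c/\sqrt K$ from all sites. Served or declined, these requests cost at least $c\Lambda/\sqrt K$ per unit time.

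Let $n\ge2$, and let $\mu'\le\mu$ be the measure in the definition of trip dimension. Regard the $\mu'$-requests as a thinning of all requests. By Fubini's theorem,
$$\int\mu(B(x,\varrho))\,\mu'(dx)=\int\mu'(B(y,\varrho))\,\mu(dy)\le C\varrho^D .$$
A typical $\mu'$-request therefore has, in expectation, at most $C\Lambda\varrho^{D+1}$ other requests within distance $\varrho$ in $\mathbb R^5$. For $\varrho=c\Lambda^{-1/(D+1)}$, requests with no such neighbor occur at rate at least $c\Lambda$.

Each of these requests is declined, flies with an empty seat, or shares a flight. In the last case, the triangle inequality shows that its cost and a companion's cost sum to at least $c\varrho$. Each flight is charged at most $n$ times. A request due by $H-1$ and flown after $H$ costs at least $\beta$, so the horizon cutoff does not affect the bound. Hence $L\ge c\Lambda\varrho$.

Statements (a) and (b) follow by minimizing over $K$ and using $S\le L$. ∎

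#### EC.3.2. Proof of Theorem 3

*Lower bound.* Let $\lambda_i$ be the rate of requests assigned to depart from site $i$. Use windows of length $\tau_{\min}$ in $[\tau_{\max},H]$, with tent functions $\eta_k$. Let $Y_{ik}$ sum $\eta_k(t)$ over requests assigned to depart from $i$. Let $Y'_{ik}$ sum $\eta_k(t+\tau)$ over requests assigned to land at $i$.

These two variables are independent. For an independent copy $Y''_{ik}$ of $Y_{ik}$, the triangle inequality and (9) give
$$\mathbb E|Y_{ik}-Y'_{ik}|\ge\tfrac12\,\mathbb E|Y_{ik}-Y''_{ik}|\ge c\sqrt{\lambda_i}\qquad\text{if }\lambda_i\ge1 .$$

The proof of Lemma 3 allows a separate price at each site, even when sites coincide. At site $i$, use the price $a\sum_k\operatorname{sign}(Y_{ik}-Y'_{ik})\,\eta_k(t)$, where $a$ is a small constant. Every request, served or declined, contributes at least the price difference on its assigned pair. Hence
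$$\mathcal C(H)+C\mathcal S(H)\ge a\sum_{i,k}|Y_{ik}-Y'_{ik}| .$$
Sites with $\lambda_i<1$ cost $g\ge\sqrt{\lambda_i}$ each. It follows that
$$L\ge c\sum_i\sqrt{\lambda_i}.\tag{15}$$

Let $\lambda'_i\le\lambda_i$ be the rate at site $i$ due to origins other than hubs, so $\sum_i\lambda'_i\ge\Lambda/2$. Since $f$ is bounded, at least half of these origins lie at distance at least $c\sqrt{\lambda'_i/\Lambda}$ from the site. They incur a cost of that order whether served or declined. Combining this with (15) gives
$$L\ge c\sum_i\Big((\lambda'_i)^{1/2}+(\lambda'_i)^{3/2}\Lambda^{-1/2}\Big)\ge c\Lambda^{-1/4}\sum_i\lambda'_i\ge c\Lambda^{3/4}.$$

*Upper bound.* Use the hubs and a square grid of $\asymp\sqrt\Lambda$ sites. Assign each city end to its nearest grid site. Dispatch a flight whenever $n$ passengers with the same market and site pair are due. Passengers depart from and arrive at site $i$ at the same rate $\lambda_i$. This rate has order $\sqrt\Lambda$ at grid sites and order $\Lambda$ at hubs.

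By Poisson tail bounds, the following holds throughout the cycle with probability at least $1-\Lambda^{-3}$. In every interval of bounded length, the numbers of passenger takeoffs and landings at site $i$ are within $C\sqrt{\lambda_i\log\Lambda}$ of $\lambda_i/n$ times its length. The number of airborne passenger flights stays within $C\sqrt{\Lambda\log\Lambda}$ of a constant. These bounds absorb the rounding due to pooling, which is $O(1)$ at grid sites and $O(\sqrt\Lambda)$ overall.

At each positive multiple of $2\tau_0$, send empty flights of duration $\tau_0$ that equalize the current values $X_i$ to within one. Their common level is $O(\sqrt{\log\Lambda})$. Thus (2) holds with $B_i=O(\sqrt{\lambda_i\log\Lambda})$, and each round uses $O(\sum_iB_i)$ empty flights. Stop sending empty flights if one of the count bounds fails. The construction in Lemma 2 preserves static matching and gives $L\le C\Lambda^{3/4}\sqrt{\log\Lambda}$.

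*Concentration.* In an optimal static system, (15) and the upper bound show that sites with $\lambda_i\le x$ carry a total rate of at most
$$\sqrt x\sum_i\sqrt{\lambda_i}\le C\sqrt{x\log\Lambda}\;\Lambda^{3/4}.$$
This is at most $\Lambda/10$ when $x=c\sqrt\Lambda/\log\Lambda$. At most $\Lambda/x=O(\sqrt\Lambda\log\Lambda)$ sites have a larger rate. ∎

## References

Ajtai M, Komlós J, Tusnády G (1984) On optimal matchings. *Combinatorica* 4(4).

Banerjee S, Freund D, Lykouris T (2022) Pricing and optimization in shared vehicle systems: An approximation framework. *Oper. Res.* 70(3).

Benjaafar S, Wu S, Liu H, Gunnarsson EB (2022) Dimensioning on-demand vehicle sharing systems. *Management Sci.* 68(2).

Berry RA, Gallager RG (2002) Communication over fading channels with delay constraints. *IEEE Trans. Inform. Theory* 48(5).

Besbes O, Castro F, Lobel I (2022) Spatial capacity planning. *Oper. Res.* 70(2).

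Dudley RM (1969) The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* 40(1).

Dwivedi R, Feldheim ON, Gurel-Gurevich O, Ramdas A (2019) The power of online thinning in reducing discrepancy. *Probab. Theory Related Fields* 174.

Elmachtoub AN, Shi J (2026) Tight guarantees for static policies in vehicle sharing networks. arXiv:2610.13089.

Eppen GD (1979) Effects of centralization on expected costs in a multi-location newsboy problem. *Management Sci.* 25(5).

Fricker C, Gast N (2016) Incentives and redistribution in homogeneous bike-sharing systems with stations of finite capacity. *EURO J. Transportation Logist.* 5(3).

Graf S, Luschgy H (2000) *Foundations of Quantization for Probability Distributions* (Springer, Berlin).

He L, Mak HY, Rong Y, Shen ZJM (2017) Service region design for urban electric vehicle sharing systems. *Manufacturing Service Oper. Management* 19(2).

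Kabra A, Belavina E, Girotra K (2020) Bike-share systems: Accessibility and availability. *Management Sci.* 66(9).

Kanoria Y (2025) Dynamic spatial matching. arXiv:2105.07329.

Kanoria Y (2026) Near-clairvoyant dynamic two-sided matching on the line. arXiv:2611.39087.

Kanoria Y, Qian P (2024) Blind dynamic resource allocation in closed networks via mirror backpressure. *Management Sci.* 70(8).

Kim J, Randhawa RS (2018) The value of dynamic pricing in large queueing systems. *Oper. Res.* 66(2).

Mari M, Pawłowski M, Ren R, Sankowski P (2023) Online matching with delays and stochastic arrival times. *Proc. AAMAS.*

Platzman LK, Bartholdi JJ (1989) Spacefilling curves and the planar travelling salesman problem. *J. ACM* 36(4).

Shen ZJM, Coullard C, Daskin MS (2003) A joint location-inventory model. *Transportation Sci.* 37(1).

Varma SM, Castro F, Maguluri ST (2023) Electric vehicle fleet and charging infrastructure planning. arXiv:2306.10178.

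Wang K, Jacquillat A, Vaze V (2022) Vertiport planning for urban aerial mobility: An adaptive discretization approach. *Manufacturing Service Oper. Management* 24(6):3215–3235.
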